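# Sensor Choice in Delay-Compensated Bang-Bang Control of a Screw Extruder: Weighing the Melt Gives Unlimited Gain and Speed Margins

Claude

*Autonomous unpublished manuscript*

**Abstract—**The predictor feedback of Diagne, Bekiaris-Liberis and Krstic for a screw extruder is computed from the interface position and the stored feed history. Many other scalar measurements give exactly the same control on the nominal plant, and we ask which one should be used. We study the mass-conserving bi-zone model with noise-free sensors that read a function of the interface position plus a weighted integral of the filling ratio. We determine all such sensors for which the closed loop obeys a maximum principle at every gain and transport speed. Up to calibration, the total mass in the barrel is the only one that works for every nominal nozzle. With it, the predictor remains exact on the nominal plant and is globally exponentially stabilizing for every gain, every unknown piecewise continuous speed between positive bounds, and every nozzle law of positive slope within the feed capacity. The equilibrium is the setpoint if the nozzle model is correct at that point. With the interface sensor and the published parameters, a speed error of order $1/S$ destabilizes the linearized loop at large gain $S$. For a known nozzle, we also find the shortest guaranteed setpoint transfer over all deterministic causal controllers, for each of the two sensors.

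## I. Introduction

A screw extruder used as a print head delivers melt at a rate set by the length $x$ of the fully filled zone (FFZ) behind the nozzle. The feed must first cross a partially filled zone (PFZ), so it acts with a delay that depends on $x$ and on the transport speed. Diagne, Bekiaris-Liberis and Krstic [1] compensate this delay by applying a steep Bang-Bang law to a predicted interface position, extending the design in [2]. Their global result uses the speed as a known function of time and restricts its fluctuations. The measured variable is $x$.

We ask whether $x$ is the right variable to measure. On the nominal plant the stored feed determines the PFZ profile, so many scalar readings determine the whole state. Each gives a realization of the same predictor. These realizations agree when the model is correct, but they can behave very differently when it is not.

The sensitivity of predictors to delay errors is classical [3], [4]. The general robustness theorems [5]–[7] require the delay perturbation to be small in a suitable sense. Delay-adaptive control handles a large unknown constant delay globally when the whole actuator state is measured [8]. A recent act-and-wait design treats nilpotent plants with an unknown constant input delay below a known bound [9]. For the bi-zone extruder, local stabilization by pressure feedback and exact controllability are established in [10], [11]. The related interface in a settler is stabilized in [12], after linearization and with full-state feedback.

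Feedback of a conserved total is also an established idea. It underlies inventory control of processes [13] and the energy-based control of the Stefan problem [14]. For a delayed integrator, stock plus pipeline content is itself the predictor [15]. This ceases to be true when the outflow depends on the stock, as for perishable goods [16] and for the extruder. We are not aware of earlier work that classifies sensors by the robustness of the exact predictor they induce.

Under Assumptions 1 and 2 below, we prove the following.

1. Within the sensor class (8), the exact predictor has a maximum principle for all speeds and gains if and only if the sensor is a weighing whose weight satisfies an explicit differential inequality (Theorem 2).
2. Each such sensor gives Global Exponential Stability (GES), with a rate bound independent of the gain. The speed error need not be small or slow, and the controller needs no bound on it (Theorem 3).
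3. With the interface sensor, the linearized speed margin is $O(1/S)$ at large gain $S$, under a parameter condition that holds in [1] (Theorem 4).
4. For a known nozzle and a plant starting at rest, a threshold on the mass gives a time-optimal transfer for every speed. An interface sensor loses a factor that tends to two for small steps (Theorem 5).

A constant feed already stabilizes the extruder, slowly. The point of item 2 is that unlimited margins are obtained without changing any nominal trajectory of the fast controller.

The paper is arranged in the following way. Section II gives the model, and Section III constructs the predictor for each sensor. Section IV proves a general contraction theorem, which Section V applies to the extruder. Section VI treats the interface sensor, and Section VII gives numerical values. Three lemmas are proved in the Appendix.

## II. A Screw Extruder with Uncertain Speed and Nozzle

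### A. Mass balance of the two zones

The nozzle is at $z=0$ and the inlet at $z=L$. The filling ratio equals one in the FFZ $(0,x)$ and $u$ in the PFZ $(x,L)$. The balance laws are

$$\partial_tu=c(t)\,\partial_zu,\qquad u(L,t)=U(t)\in[0,v_{\max}],\tag{1}$$

$$\dot x=c(t)\,\frac{u(x,t)-q}{1-u(x,t)},\qquad q=v(x).\tag{2}$$

The nozzle flow rate is proportional to $cq$. The *nominal plant* is the isothermal model of [1]:

$$c\equiv\theta_1,\qquad v(x)=v_0(x):=\frac{\theta_2x}{1+\theta_2x},\tag{3}$$

where $\theta_1,\theta_2>0$ and $v_0(L)\le v_{\max}<1$.

**Assumption 1.** The speed $c:\mathbb R\to[c_-,c_+]$ is piecewise continuous, with $0<c_-\le c_+<\infty$. The nozzle law $v\in C^1[0,L]$ satisfies $v(0)=0$, $v'>0$ and $v(L)\le v_{\max}$.

Set $H=L/\min\{c_-,\theta_1\}$. The initial data are $x_0\in[0,L)$ and a piecewise continuous feed history on $[-H,0)$ with values in $[0,v_{\max}]$. As is usual for variable flows [17], we introduce the *travel* $\tau(t)=\int_0^tc$ and write $\mathcal U=U\circ\tau^{-1}$. The true profile and the profile reconstructed with the nominal speed are

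$$u(z,t)=\mathcal U(\tau(t)-L+z),\qquad \hat u(z,t)=U\Big(t-\frac{L-z}{\theta_1}\Big).$$

We use these formulas on all of $[0,L]$. Both profiles take their values in $U([t-H,t])$. The corresponding empty volumes upstream of $z$ satisfy

$$V=\int_z^L(1-u),\quad \hat V=\int_z^L(1-\hat u),\quad \partial_tV=c(u-U),\quad \partial_t\hat V=\theta_1(\hat u-U).\tag{4}$$

**Remark 1.** The delay $d$ generated by (1) solves $\int_{t-d}^tc=L-x$. The non-isothermal model in [1] uses $d=(L-x)/c(t)$ instead. The two agree for every constant speed. For varying speeds, our results concern only the mass-conserving model (1), (2).

### B. Bang-Bang laws

**Assumption 2.** The law $k:\mathbb R\to[0,v_{\max}]$ is Lipschitz and nonincreasing, with $k(L)=0$ and $k(x^*)=v_0(x^*)$ for a setpoint $x^*\in(0,L)$.

The piecewise exponential laws of [1], extended by constants outside $[0,L]$, satisfy Assumption 2 however large the gain $S=-k'(x^*)$ is. We write

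$$D=L-x^*,\qquad a=\frac{\theta_2}{1+\theta_2x^*}.$$

## III. From the Mass Balance to a Predictor for Each Sensor

### A. The predictor in closed form

The material reaching the interface at time $t$ entered at travel $\sigma(t)=\tau(t)-L+x(t)$. By Lemma 1, $\dot\sigma=c(1-q)/(1-u(x,t))>0$, so the delay rate is always below one. Write $x(t)=p(\sigma(t))$. For $v=v_0$, dividing (2) by $\dot\sigma$ gives

$$p'(\sigma)=\mathcal U(\sigma)-\theta_2\big(1-\mathcal U(\sigma)\big)p(\sigma).\tag{5}$$

This equation is linear in $p$. The current feed will meet the interface at the position $p(\tau(t))$. Integrating (5) from $\sigma(t)$ to $\tau(t)$ shows that this position is $\Pi(x(t),u(\cdot,t))$, where

$$1+\theta_2\Pi(\xi,u)=(1+\theta_2\xi)e^{-\theta_2V(\xi)}+\theta_2\int_\xi^Le^{-\theta_2V(z)}\,dz.\tag{6}$$

On the nominal plant, the controller of [1] is therefore

$$U=k\big(\Pi(x,u)\big).\tag{7}$$

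### B. Sensors and their exact compensators

A *sensor* is a reading

$$Y=\psi(x)+\int_x^Lw(z)u(z,t)\,dz,\qquad \psi,w\in C^1[0,L],\tag{8}$$

such that $\psi'(z)-rw(z)>0$ for all $z\in[0,L]$ and $r\in[0,v_{\max}]$. This condition makes $Y$ strictly increasing in $x$ for each profile. The *interface sensor* is $\psi(x)=x$, $w=0$. The *mass sensor* is $\psi(x)=x$, $w=1$. It reads the normalized total mass $M=x+\int_x^Lu$.

The *compensator* of a sensor is

$$\psi(\hat x)+\int_{\hat x}^Lw\hat u\,dz=Y,\qquad \hat P=\Pi(\hat x,\hat u),\qquad U=k(\hat P).\tag{9}$$

On the nominal plant $\hat u=u$ and $\hat x=x$, so (9) is exactly (7).

Conversely, suppose that a function of the current reading and the stored feed agrees with (7) on all nominal states. Then it equals (9) whenever the root $\hat x\in[0,L)$ exists, because $(\hat x,\hat u)$ is a nominal state with the same data. Within this class of controllers, the sensor determines the exact compensator.

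### C. Admissible weighings

We call a sensor an *admissible weighing* if

$$\psi'=w,\qquad 0\le w'(z)\le\frac{\theta_2\,w(z)}{1+\theta_2z}\quad\text{on }[0,L].\tag{10}$$

The first condition says that material at a given position counts equally in either zone. It implies $w>0$.

For these sensors we extend (9) to readings with no root $\hat x$. Let $Z=\psi(L)-Y=\int_x^Lw(1-u)$, and define $\zeta$ and $\hat P$ by

$$w(0)\zeta+\int_0^Lw'\min\{\zeta,\hat V\}\,dz=Z,\tag{11}$$

$$1+\theta_2\hat P=e^{-\theta_2\zeta}+\theta_2\int_0^Le^{-\theta_2\min\{\zeta,\hat V\}}\,dz,\qquad U=k(\hat P).\tag{12}$$

The left side of (11) has slope at least $w(0)$ in $\zeta$, so $\zeta$ is unique and $0\le\zeta\le Z/w(0)$. If $\zeta\le\hat V(0,t)$, define $\hat x$ by $\hat V(\hat x,t)=\zeta$. Integration by parts then turns (11), (12) into (9). Otherwise set $\hat x=0$.

For the mass sensor, the whole controller is (12) with $\zeta=L-M$.

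## IV. Contraction for Delay Systems with an Averaging Structure

Let $U$ be bounded on $[-H,0]$, and let $U,q$ be locally absolutely continuous on $[0,\infty)$. Define

$$J(t)=\text{the smallest closed interval containing }q(t)\text{ and }U([t-H,t]).$$

The length of such an interval is a familiar Lyapunov function in consensus theory [18]. We need a version that requires no quantitative bound on the gain.

**Theorem 1.** *Suppose that, almost everywhere,*

$$\dot U=\gamma\,[\rho q+(1-\rho)A-U],\qquad \dot q=\beta\,(B-q).\tag{13}$$

*Here $\gamma(t)\ge0$ is locally bounded, $0<\rho_0\le\rho(t)\le1$, $0<\beta_-\le\beta(t)\le\beta_+$, and $A(t),B(t)$ lie in the closed convex hull of $U([t-H,t])$. Then $J(t)\subset J(t_0)$ for $t\ge t_0\ge0$, and*

$$|J(t_0+3H)|\le(1-\delta)|J(t_0)|,\qquad \delta=\tfrac12\min\{\rho_0e^{-3\beta_+H},\,1-e^{-\beta_-H}\}.$$

**Proof:** Let $j=\max J(t_0)$ and $f(t)=\max_{[t_0,t]}\max\{U-j,q-j,0\}$. Then $A,B,q\le j+f$. Hence $(U-j)_+$ and $(q-j)_+$ have derivatives at most $\gamma f$ and $\beta f$, respectively. Thus $f(t)\le\int_{t_0}^t(\gamma+\beta)f$, and Gronwall's lemma gives $f=0$. The lower endpoint is treated in the same way, so the intervals are nested.

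For the contraction, assume $|J(t_0)|>0$. System (13) is invariant under a common affine change of $U,q,A,B$. We may therefore take $J(t_0)=[0,1]$ and $q(t_0)\ge\frac12$. Since $\dot q\ge-\beta_+q$, on $[t_0,t_0+3H]$ we have

$$q\ge\tfrac12e^{-3\beta_+H},\qquad \dot U\ge\gamma(r-U),\qquad r:=\tfrac12\rho_0e^{-3\beta_+H}.$$

There are two cases.

1. If $U\ge r$ at some time in $[t_0,t_0+2H]$, this persists until $t_0+3H$. Then $J(t_0+3H)\subset[r,1]$.
2. Otherwise $U<\frac12$ on $[t_0,t_0+2H]$, so $B\le\frac12$ on $[t_0+H,t_0+2H]$. On the latter interval $(q-\frac12)_+$ decays at rate at least $\beta_-$. Hence $J(t_0+2H)\subset[0,\frac12+\frac12e^{-\beta_-H}]$.

Both cases give the stated estimate. ∎

## V. Application to the Choice of the Sensor

### A. Classification

The analysis rests on the following identity, proved in Lemma 3:

$$\begin{aligned}\frac{\hat b}{G}\,\dot{\hat P}={}&c\,b\,(U-q)-c\,\mu\,\big(U-u(x,t)\big)+\theta_1\hat\mu\,\big(U-\hat u(\hat x,t)\big)\\&+c\int_x^Lw'\,(U-u)\,dz+\theta_1\int_{\hat x}^Lg\,(U-\hat u)\,dz.\end{aligned}\tag{14}$$

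Its coefficients are

$$\mu=\frac{\psi'(x)-w(x)}{1-u(x,t)},\qquad \hat\mu=\frac{\psi'(\hat x)-w(\hat x)}{1-\hat u(\hat x,t)},\qquad b=w(x)+\mu,\qquad \hat b=w(\hat x)+\hat\mu,$$

$$G=(1+\theta_2\hat x)e^{-\theta_2\zeta},\qquad g(z,t)=\frac{\theta_2\hat b}{1+\theta_2\hat x}\,e^{\theta_2(\zeta-\hat V(z,t))}-w'(z).$$

For a general sensor, $\zeta$ denotes $\hat V(\hat x,t)$. The sensor condition gives $b,\hat b>0$.

We say that the *maximum principle* holds if the intervals $J(t)$ are nested along every closed-loop solution, for as long as $x,\hat x\in(0,L)$. Once the controller is switched on, neither the feed nor the normalized outflow then leaves their joint recent range.

**Theorem 2.** *For a sensor (8) and its compensator, the following are equivalent.*

- *(a) The maximum principle holds for all $c,v,k$ and setpoints satisfying Assumptions 1 and 2.*
- *(b) It holds for $v=v_0$, all constant speeds $c>0$, and all such $k$ and setpoints.*
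- *(c) The sensor is an admissible weighing.*

*Up to scale and an additive constant, the mass sensor is the only sensor with this property for all $\theta_2>0$ such that $v_0(L)\le v_{\max}$.*

**Proof:** *(c) implies (a).* Under (10) we have $\mu=\hat\mu=0$, and $w/(1+\theta_2z)$ is nonincreasing. For $z\ge\hat x$,

$$w'(z)\le\frac{\theta_2w(z)}{1+\theta_2z}\le\frac{\theta_2w(\hat x)}{1+\theta_2\hat x}\le\theta_2w(0),\qquad \hat V(z,t)\le\zeta\le L(1+\theta_2L).$$

Therefore $0\le g\le\theta_2w(0)e^{\theta_2L(1+\theta_2L)}$, and all weights in (14) are nonnegative. Their sum is $\Sigma=cw(L)+\theta_1\int_{\hat x}^Lg$.

Since $k$ is Lipschitz and nonincreasing, $\dot U=-\kappa\dot{\hat P}$ almost everywhere, with $0\le\kappa(t)\le\operatorname{Lip}k$. Thus (14) gives the first equation of (13), with $A$ a weighted mean of values of $u$ and $\hat u$, and

$$\gamma=\frac{\kappa G\Sigma}{w(\hat x)},\qquad \rho=\frac{cw(x)}{\Sigma}\ge\rho_0:=\Big[1+\theta_2L+\frac{\theta_1}{c_-}\theta_2L\,e^{\theta_2L(1+\theta_2L)}\Big]^{-1}.$$

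Equation (2) gives the second equation of (13), with $B=u(x,t)$ and

$$c_-\min v'\le\beta=\frac{c\,v'(x)}{1-u(x,t)}\le\frac{c_+\max v'}{1-v_{\max}}.$$

By Lemmas 2 and 3, these statements hold almost everywhere on $[0,\infty)$. Theorem 1 now yields (a).

*(a) implies (b)* trivially.

*(b) implies (c).* Fix $\xi\in(0,L)$, a constant speed $c\ne\theta_1$, and $T\in(0,H)$. Take $x_0=\xi$. Let the feed history equal $r=v_0(\xi)$, except on $(-T-\varepsilon,-T+\varepsilon)$, where it equals $r-\varepsilon$. Then $\hat x(0)$ and $\hat P(0)$ are both $\xi+O(\varepsilon^2)$.

Choose $k(p)=r-S(p-\hat P(0))$, clipped to $[0,v_{\max}]$. For large $S$ it satisfies Assumption 2, with $x^*$ the root of $k=v_0$. We then have $U(0)=q(0)=r=\max J(0)$.

In each of the four cases below, the right side $R$ of (14) is right-continuous at $t=0$ for small $\varepsilon$. If $R(0)<0$, then $\hat P$ initially decreases and $U$ rises above $r$. Hence (b) forces $R(0)\ge0$.

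Put $\mu_0=(\psi'(\xi)-w(\xi))/(1-r)$.

1. For $T=(L-\xi)/c$, the dip covers the true interface but not the estimated one. Thus $R(0)=-c\varepsilon(\mu_0+o(1))$.
2. For $T=(L-\xi)/\theta_1$, it covers only the estimated interface. Thus $R(0)=\theta_1\varepsilon(\mu_0+o(1))$.

It follows that $\mu_0=0$. Since $\xi$ is arbitrary, $\psi'=w$. Now fix $z\in(\xi,L)$.

3. Take $T=(L-z)/c$, with $c$ so small that $\theta_1T>L$. The dip appears only in $u$, and $R(0)=2c^2\varepsilon^2(w'(z)+o(1))$. Hence $w'(z)\ge0$.
4. Take $T=(L-z)/\theta_1$, with $c$ so large that $cT>L$. The dip appears only in $\hat u$. Dividing $R(0)$ by $2\theta_1^2\varepsilon^2$ and letting $\varepsilon\to0$ gives
$$\frac{\theta_2w(\xi)}{1+\theta_2\xi}\,e^{\theta_2(1-r)(z-\xi)}-w'(z)\ge0.$$

Letting $\xi\uparrow z$ proves (10). Finally, (10) holds for arbitrarily small $\theta_2$ only if $w$ is constant, and the mass sensor satisfies it for every $\theta_2$. ∎

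### B. Global stability

**Theorem 3.** *Under Assumptions 1 and 2, consider the plant (1), (2) with an admissible weighing and the controller (11), (12). Every initial condition gives a unique solution on $[0,\infty)$, and $0\le x(t)<L$. On the nominal plant this solution coincides with that of (7).*

*There is a unique equilibrium $(\bar x,\bar u)$, where $\bar x\in(0,L)$ and $\bar u=v(\bar x)$. It does not depend on $c$, and $\bar x=x^*$ if $v(x^*)=v_0(x^*)$. Moreover,*

$$N(t)\le Ce^{-\lambda t}N(0),\qquad N(t):=|x(t)-\bar x|+\sup_{[t-H,t]}|U-\bar u|.\tag{15}$$

*The constants $C,\lambda>0$ depend only on $L,\theta_1,\theta_2,v_{\max},c_\pm,\min v'$ and $\max v'$. In particular, they do not depend on $k$.*

**Proof:** Well-posedness is Lemma 2, and nominal exactness was shown in Section III.

At an equilibrium, $u=\hat u\equiv v(\bar x)$ and $\hat x=\bar x$. The equilibria are therefore the zeros of

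$$E(\xi)=v(\xi)-k\big(\Pi(\xi,v(\xi))\big).$$

For a constant profile $r$, formula (12) shows that $\Pi(\xi,r)$ is nondecreasing in both arguments. Hence $E$ is strictly increasing. Since $E(0)=-k(0)<0$ and $E(L)=v(L)>0$, it has exactly one zero. By (5), $\Pi(x^*,v_0(x^*))=x^*$, which identifies this zero when $v(x^*)=v_0(x^*)$.

The first part of the proof of Theorem 2 verifies (13) with $\rho_0$ and $\beta_\pm$ independent of $k$. By Theorem 1, $J(t)$ shrinks exponentially to a point $u_\infty$. Thus $x\to x_\infty=v^{-1}(u_\infty)$, and $u,\hat u\to u_\infty$ uniformly. Passing to the limit in (11), (12) gives $E(x_\infty)=0$.

Consequently $\bar u\in J(t)$ for every $t$. The inequalities

$$N(t)\le\Big(1+\frac1{\min v'}\Big)|J(t)|,\qquad |J(0)|\le2\max\{1,\max v'\}\,N(0)$$

now give (15). ∎

The norm $N(0)$ includes the first control value and never exceeds $L+v_{\max}$. That value depends on the initial data in a Lipschitz way. Hence GES also holds in terms of the data alone, with $C$ replaced by a multiple of $1+\operatorname{Lip}k$.

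### C. Decay rate under large speed errors

The rate in (15) is conservative because it covers every $k$. The next result shows that a steep law can remain fast when the speed is far from nominal.

**Proposition 1.** *In Theorem 3, take the mass sensor, $v=v_0$, and $k$ of class $C^1$ near $x^*$. Put*

$$m=e^{aD}-1,\qquad \Gamma=S(1+\theta_2x^*)e^{-aD},\qquad H_*=D/\min\{c_-,\theta_1\}.$$

*Suppose that $\lambda,\eta>0$ satisfy, for both $c=c_-$ and $c=c_+$,*

$$\eta\,[\Gamma(c+\theta_1m)-\lambda]>\Gamma\theta_1m+ac,\qquad \eta e^{\lambda H_*}+ac_+\frac{e^{\lambda H_*}-1}{\lambda}<1.\tag{16}$$

*Then every solution satisfies $N(t)=O(e^{-\lambda t})$.*

**Proof:** Choose $H'>H_*$ so that (16) remains true with $H'$ in place of $H_*$. Let

$$\Delta=U-q,\qquad Q(t)=\max_{t-H'\le t'\le t}|U(t')-q(t)|.$$

By Theorem 3, $\kappa G\to\Gamma$, $\int_{\hat x}^Lg\to m$ and $\beta/c\to a$. All delays occurring in (2) and (14) are eventually below $H'$. Writing $U-\hat u=\Delta+(q-\hat u)$ in (14), we obtain

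$$|\dot q|\le(ac+o(1))Q,\qquad \frac{d|\Delta|}{dt}\le-[\Gamma(c+\theta_1m)+o(1)]\,|\Delta|+[\Gamma\theta_1m+ac+o(1)]\,Q.$$

Take $T$ large. Then choose $K$ so that $Q<Ke^{-\lambda t}$ and $|\Delta|\le\eta Ke^{-\lambda t}$ on $[T,T+H']$. The first inequality in (16) is affine in $c$, so it holds on $[c_-,c_+]$. It preserves the bound on $\Delta$ for as long as $Q\le Ke^{-\lambda t}$.

At a first time $t$ with $Q(t)=Ke^{-\lambda t}$, the second inequality would give

$$Q(t)\le\max_{[t-H',t]}|\Delta|+\int_{t-H'}^t|\dot q|<Ke^{-\lambda t},$$

a contradiction. Thus $\Delta$ and $\dot q$ are $O(e^{-\lambda t})$. Integrating $\dot q$ over $[t,\infty)$ completes the proof. ∎

**Remark 2.** Identity (14) explains the role of the sensor. If $\psi'\ne w$, the reading changes when material merely crosses the interface. Each change of feed then produces an echo after the true delay. The controller subtracts a copy of this echo after the nominal delay, and the cancellation fails when the speed is wrong. A weighing does not register the crossing, so there is no echo to cancel.

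Condition (10) also restricts the mounting. A load cell reading the moment of a horizontal barrel about a pivot at $z=-z_0<0$ has $w(z)=z+z_0$. It is admissible exactly when $z_0\ge1/\theta_2$.

## VI. Limitations of the Interface Sensor

### A. Vanishing speed margin

**Theorem 4.** *Let $v=v_0$ and $aD<\ln2$. The latter holds at every setpoint if $\theta_2L<\ln2$. Consider the compensator of the interface sensor, with $k$ of class $C^1$ near $x^*$. There are $C_0,S_0>0$ such that, for $S\ge S_0$ and either constant speed given by*

$$\theta_1/c=1\pm C_0/S,$$

*the linearized closed loop has a characteristic root with positive real part.*

**Proof:** We use a high-frequency argument of the type found in [3], [4]. Rescale time by $\theta_1$, and put $\nu=c/\theta_1$, $K=S(1+\theta_2x^*)$, $y=(x-x^*)/(1+\theta_2x^*)$ and $\tilde U=U-v_0(x^*)$. Linearizing (2) and (6), with the delay frozen at equilibrium, gives

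$$\dot y=\nu\big[\tilde U(t-D/\nu)-ay\big],\qquad \tilde U(t)=-K\Big[e^{-aD}y(t)+\int_0^De^{-ar}\tilde U(t-r)\,dr\Big].$$

The characteristic function is

$$\chi(s)=1+K\frac{1-e^{-(s+a)D}}{s+a}+K\frac{\nu e^{-aD}e^{-sD/\nu}}{s+a\nu}.$$

Choose $\omega>0$ with $1+\omega^2<4e^{-2aD}$, and set $1/\nu=1\pm\pi/(K\omega D)$. Let $\omega_K$ be a multiple of $2\pi/D$ nearest to $K\omega$. As $K\to\infty$,

$$i\omega\,\chi(i\omega_K+s)\longrightarrow1+i\omega-2e^{-aD}e^{-sD}$$

locally uniformly in $s$. The limit has zeros with $e^{D\operatorname{Re}s}=2e^{-aD}/\sqrt{1+\omega^2}>1$. Hurwitz's theorem gives a zero of $\chi$ in the open right half-plane for all large $K$. ∎

### B. The shortest setpoint transfer

The difference between the two sensors is not confined to predictors. Let $v=v_0$, and let the plant rest at $x_0\in[0,L)$, $x_0\ne x^*$, with past feed $v_0(x_0)$. The *transfer length* is the travel after which $x\equiv x^*$. For a constant speed, it is $c$ times the settling time.

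A *controller* now means any deterministic rule that computes $U(t)\in[0,v_{\max}]$ from $t$ and the readings on $[0,t]$. It may use all data except the function $c$. For each speed in Assumption 1, it must produce a piecewise continuous input that keeps $x<L$.

Put $U_b=v_{\max}$ if $x_0<x^*$, and $U_b=0$ otherwise. Define

$$h=\int_{x_0}^{x^*}\frac{dp}{U_b-\theta_2(1-U_b)p},\qquad D_0=L-x_0.$$

**Theorem 5.** *In this setting, let $c_-<c_+$.*

- *(a) No input gives a transfer length below $h+D$, even if $c$ is known. One threshold rule on the mass attains $h+D$ for every $c$.*
- *(b) With the interface sensor, the smallest transfer length that can be guaranteed for every $c$ is $\max\{h,D_0\}+D$.*

**Proof:** The transfer length is at most $\sigma_1+D$ exactly when $p(\sigma)=x^*$ for all $\sigma\ge\sigma_1$. Also, $p(0)=x_0$, and $x=x_0$ for as long as $\tau\le D_0$.

*Part (a).* The right side of (5) increases with $\mathcal U$. By comparison, $p$ cannot reach $x^*$ before $\sigma=h$. It reaches $x^*$ and stays there if the feed is $U_b$ until $\tau=h$ and $v_0(x^*)$ afterwards.

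During the first phase, $x$ lies between $x_0$ and $x^*$. By Lemma 1, $dM/d\tau=U_b-v_0(x)$, which has a fixed nonzero sign. Hence $M$ is a strictly monotone function of $\tau\in[0,h]$, and this function does not depend on $c$. It suffices to switch when $M$ reaches its value at $\tau=h$.

*Part (b), upper bound.* If $h>D_0$, then under the feed $U_b$ the position $x$ is a strictly monotone function of $\tau\in[D_0,h]$, independent of $c$. A threshold on $x$ then switches at $\tau=h$.

If $h\le D_0$, the intermediate value theorem gives a constant feed between $v_0(x_0)$ and $U_b$ for which (5) yields $p(D_0)=x^*$. Apply this feed until $x$ first leaves $x_0$, and apply $v_0(x^*)$ afterwards. The switch occurs at $\tau=D_0$ for every speed.

*Part (b), lower bound.* In view of (a), it remains to exclude a guarantee $\sigma_1+D$ with $0<\sigma_1<D_0$. Suppose that a controller achieves one. Let $U^\circ(t)$ be its response to the constant reading $x_0$. For every speed, $U=U^\circ$ while $\tau\le D_0$.

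Fix $c_0\in(c_-,c_+)$ and $t_1$ with $\sigma_1<c_0t_1<D_0$. Take $c=c_0+\varepsilon\varphi$, with $\varphi$ bounded and piecewise continuous. For small $|\varepsilon|$, the function $P_\varepsilon(t)=p(\tau(t))$ satisfies

$$\dot P_\varepsilon=c(t)f(t,P_\varepsilon),\qquad P_\varepsilon(0)=x_0,\qquad P_\varepsilon(t_1)=x^*,$$

where $f(t,P)=U^\circ(t)-\theta_2(1-U^\circ(t))P$. Differentiating the endpoint condition at $\varepsilon=0$ gives

$$\int_0^{t_1}\exp\Big(-c_0\theta_2\int_t^{t_1}(1-U^\circ)\Big)\,\varphi(t)\,f(t,P_0(t))\,dt=0.$$

Choose $\varphi(t)=f(t,P_0(t))$ on $[0,t_1]$, and zero elsewhere. Then $f(t,P_0(t))=0$ almost everywhere on $[0,t_1]$. This gives $x^*=x_0$, a contradiction. ∎

The loss $(D_0-h)_+$ does not decrease when the speed interval is narrowed. As $x_0\to x^*$, the ratio of the two optimal lengths tends to two.

## VII. Numerical Values

The figures below are evaluations of the preceding formulas, not simulations. The data of [1] give the following parameters.

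| Parameter | Value | Meaning |
|---|---|---|
| $L$ | $0.2$ m | Extruder length |
| $x^*$ | $0.16$ m | Setpoint |
| $\theta_1$ | $0.015$ m/s | Nominal speed |
| $\theta_2$ | $2.114$ m⁻¹ | Nozzle parameter |

Thus $a\approx1.580$ m⁻¹ and $m\approx0.0652$.

Let the speed vary arbitrarily in $[0.6\,\theta_1,1.4\,\theta_1]$. For every $S\ge36$ m⁻¹, condition (16) holds with $\eta=0.27$ and $\lambda=0.225$ s⁻¹. Under constant feed, a nonzero interface error eventually decays no faster than $ac_+\approx0.033$ s⁻¹. The mass-based predictor therefore keeps more than a sixfold advantage under unknown fluctuations of 40%.

Since $\theta_2L\approx0.42<\ln2$, Theorem 4 applies at every setpoint. It concerns large gains and does not assert instability at the gain simulated in [1].

For $x_0=0.1$ m and the choice $v_{\max}=0.9$, Theorem 5 gives transfer lengths of $0.109$ m with the mass sensor and $0.140$ m with the interface sensor.

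## VIII. Conclusions

In the mass-conserving extruder model, the sensitivity of exact delay compensation to speed errors depends on the sensor. Replacing the interface position by the total mass leaves the nominal closed loop unchanged and gives GES for all gains, speeds and nozzle laws allowed by Assumptions 1 and 2. For a known nozzle, the same measurement recovers the full-information optimum for transfers from rest.

The design requires a mass measurement, and measurement noise has not been analyzed. Theorem 2 characterizes the maximum principle, and it does not exclude stability for sensors outside (10).

## Appendix

**Lemma 1 (Mass Balance).** *Let $U$ be piecewise continuous with values in $[0,v_{\max}]$, and let $x$ be locally Lipschitz with values in $[0,L]$. Put $\Omega=V(x,t)=L-M$. Then (2) is equivalent to each of the following equations, understood almost everywhere:*

$$\dot\Omega=c(q-U),\qquad \big(1-u(x,t)\big)\dot\sigma=c(1-q).$$

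**Proof:** The second equation is (2), because $\dot\sigma=c+\dot x$. From $\Omega=\int_\sigma^\tau(1-\mathcal U)$ we obtain

$$\dot\Omega=c(1-U)-\big(1-u(x,t)\big)\dot\sigma,$$

which proves the other equivalence. The chain rule is valid because $\dot\sigma=0$ almost everywhere on the set where $\sigma$ is a jump point of $\mathcal U$. ∎

**Lemma 2 (Well-Posedness and Absence of Overflow).** *Under Assumptions 1 and 2, the closed loop of an admissible weighing has a unique global solution. The functions $x,\hat P,U$ are locally Lipschitz on $[0,\infty)$, and $0\le x<L$. For any sensor, a unique local solution exists if $x_0,\hat x(0)\in(0,L)$.*

**Proof:** Take a trial pair $(U,\Omega)\in C([0,T];[0,v_{\max}]\times\mathbb R)$. Form $V,\hat V$ from $U$ and the initial history, and set

$$x=\big|\{z\in[0,L]:V(z,t)>\Omega\}\big|,\qquad \Omega^{\rm new}=V(x_0,0)+\int_0^tc\,(v(x)-U).$$

With $\Omega_+=\max\{\Omega^{\rm new},0\}$, put

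$$Z=w(0)\Omega_++\int_0^Lw'\min\{\Omega_+,V\}\,dz.$$

Let $U^{\rm new}$ be given by (11), (12).

The maps from $U$ to $V$ and $\hat V$ have Lipschitz constants $O(T)$ in the supremum norm. Since $\partial_zV\le-(1-v_{\max})$, the position $x$ is Lipschitz in $(\Omega,V)$. The remaining operations are also Lipschitz, with constants independent of the data. The update is therefore a contraction for a fixed small $T$, and continuation gives a unique global fixed point. The functions $\Omega,V,\hat V$ are Lipschitz in time, and hence so are $x,\hat P,U$.

It remains to show that $0<\Omega\le V(0,t)$. If $\Omega>V(0,t)$, then $x=q=0$, and $\Omega-V(0,t)$ has derivative $-c\,u(0,t)\le0$. Thus the upper bound is preserved.

While $\Omega>0$, we have $Z=\int_x^Lw(1-u)\le w(L)\Omega$ and

$$L-x\le\frac{Z}{w(0)(1-v_{\max})},\qquad 1+\theta_2\hat P\ge(1+\theta_2L)e^{-\theta_2Z/w(0)}.$$

Hence $q\to v(L)>0$ and $U\to k(L)=0$ uniformly as $Z\to0$. Differentiating the formula for $Z$ gives

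$$\dot Z=c\Big[w(x)q+\int_x^Lw'u\,dz-w(L)U\Big],$$

which is positive for small $Z$. So $Z$ and $\Omega$ stay bounded away from zero. By Lemma 1, the fixed point solves (1), (2), and every solution gives a fixed point.

For a general sensor, the left side of the first equation in (9) has slope bounded away from zero in $\hat x$. After integration by parts, it depends on $\hat V$ in a Lipschitz way. Thus $\hat x$ is locally Lipschitz in $(Y,\hat V)$, and the same contraction works for short times. ∎

**Lemma 3 (Derivative of the Predictor).** *Identity (14) holds almost everywhere while $x,\hat x\in(0,L)$. For an admissible weighing, it holds almost everywhere on $[0,\infty)$.*

**Proof:** Integration by parts gives

$$Y=\psi(x)+\int_x^Lw\,dz-w(x)\Omega-\int_x^Lw'V\,dz.$$

On differentiating, the two terms containing $w'(x)\dot x$ cancel. By (2), (4) and Lemma 1,

$$\dot Y=c\,b\,(U-q)-c\,\mu\big(U-u(x,t)\big)+c\int_x^Lw'(U-u)\,dz.\tag{A-1}$$

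The same representation of $Y$ holds with $\hat x,\zeta,\hat V$. As in Lemma 1,

$$\dot\zeta=-\big(1-\hat u(\hat x,t)\big)\dot{\hat x}-\theta_1\big(U-\hat u(\hat x,t)\big).$$

Using this to eliminate $\dot{\hat x}$ yields

$$\dot Y=-\hat b\,\dot\zeta-\theta_1\hat\mu\big(U-\hat u(\hat x,t)\big)+\theta_1\int_{\hat x}^Lw'(U-\hat u)\,dz.\tag{A-2}$$

Differentiating (6) at $(\hat x,\hat u)$ gives

$$\dot{\hat P}=-G\dot\zeta+\theta_1\theta_2\int_{\hat x}^Le^{-\theta_2\hat V}(U-\hat u)\,dz.\tag{A-3}$$

Eliminating $\dot Y$ and $\dot\zeta$ from (A-1)–(A-3) proves (14).

For an admissible weighing, (A-2) and (A-3) also follow by differentiating (11) and (12) under the integral sign. The minimum there equals $\zeta$ for $z<\hat x$ and $\hat V$ for $z>\hat x$. This derivation covers $\hat x=0$ as well, and (A-1) remains valid at $x=0$. ∎
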